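# When Protection Improves Performance: Share Constrained Slicing in Heavy Traffic with a Common Traffic Mix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Share Constrained Slicing (SCS) protects the tenants of a multi-resource network from one another. Simulations by Zheng and de Veciana suggested that it can also outperform unprotected sharing. We prove this for proportionally fair SCS as the spare capacity $\varepsilon$ tends to zero. We assume Poisson arrivals, exponential job sizes, local traffic at each bottleneck, and slices that carry a common mix of classes in proportion to their shares. The resource demands are otherwise arbitrary.

We show that SCS with $V$ slices has asymptotically the same mean delay as full sharing, while static slicing is $V$ times slower. With $V$ equal slices, the mean perceived throughput of every class is asymptotically at least $\kappa V\varepsilon$, with $\kappa>0$ independent of $V$. Under full sharing it is $O(\varepsilon)$ once an arbitrarily small fixed fraction of the arrivals is set aside. None need be set aside for a class that uses every resource of a network with several bottlenecks. For two slices and one class on one resource, we find the exact asymptotic gain, $\sqrt{s_1s_2}\,\pi^{-1}\log(1/\varepsilon)$, where $s_1,s_2$ are the shares.

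## I. Introduction

Tenants of a shared infrastructure want isolation from each other's traffic, and they also want the benefit of statistical multiplexing. Static slicing gives the first and full sharing gives the second. Zheng and de Veciana [1] proposed SCS to obtain both. Each slice divides a fixed share among its current users, and the network computes a weighted fair allocation.

In their simulations, SCS had about the same mean delay as unprotected sharing and a higher *perceived throughput*, defined as a user's work divided by its sojourn time. They conjectured that this happens because SCS separates the busy periods of the slices. Whether the improvement can be proved, and how large it can be, was left open.

Without slices the theory is well developed. Proportional fairness is stable under the load condition [2], and its critical fluid model is understood [3]. Kang, Kelly, Lee and Williams [4] found its product-form diffusion limit under a local traffic condition. Stationary versions, and extensions to more general networks and job sizes, appear in [5], [6]. In these works a user's weight is fixed. Under SCS it varies inversely with the population of the user's slice, so it is singular in exactly the states that produce the improvement.

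Earlier analyses of share-constrained allocation [7], [8] treat user populations that do not depend on the service received. On a single resource, two slices form a pair of coupled processors, whose queue lengths have been studied exactly [9] and in heavy traffic [10]. Throughput measures for ordinary processor sharing are discussed in [11], [12]. We know of no previous result that quantifies the effect observed in [1].

*Contributions:* We work under assumptions (A1)–(A3) below, with the number of slices fixed as the load approaches capacity.

1. SCS has the same product-form limit as full sharing, for any number of slices and any shares. Protection therefore costs nothing in mean delay to first order (Theorem 1).
2. With $V$ equal slices, SCS multiplies the mean perceived throughput of every class, at ordinary congestion levels, by a factor at least proportional to $V$ (Theorem 2). This is our main result. It rests on an inequality showing that fluctuations of the resource prices are too weak to keep all the slices away from empty.
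3. For two slices and one class on one resource, we determine the asymptotic gain exactly and confirm the separation of busy periods (Theorem 3).

*Paper organization:* Section II presents the model and establishes stability. Section III studies delay and Section IV studies throughput. Section V treats the single-resource case, and Section VI concludes.

## II. Resource sharing with elastic users

### A. System model

There are finitely many classes $c\in\mathcal C$ and unit-capacity resources $r\in\mathcal R$. A unit of rate for class $c$ consumes $d_c^r\ge0$ of resource $r$. The work of a class-$c$ user is exponential with mean $1/\mu_c$. Slices $v=1,\dots,V$ have positive shares $s_v$ summing to one. Fix rates $\nu_c>0$, put $\rho_c=\nu_c/\mu_c$, and let $0<\varepsilon\le1/2$.

- **(A1) Common mix.** Class-$c$ users join slice $v$ as a Poisson process of rate $(1-\varepsilon)s_v\nu_c$. All arrival processes and job sizes are independent.
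- **(A2) Heavy traffic.** We have $\sum_c\rho_cd_c^r\le1$ for all $r$. The resources with equality form the set $\mathcal B$ of *bottlenecks*, and every class uses a bottleneck.
- **(A3) Local traffic.** For each $r\in\mathcal B$, some class $c(r)$ uses only $r$.

Let $n_{vc}$ count the class-$c$ users of slice $v$, and put $n_v=(n_{vc})_c$. The aggregate vector is $n=\sum_vn_v$, with entries $n^c$. Write $|\cdot|$ for the $\ell^1$ norm, and set
$$X_v=|n_v|,\qquad N=|n|,\qquad b_v=n_v/X_v,$$
with $b_v=0$ for an empty slice.

**Definition 1.** *SCS chooses rates $\phi_{vc}$ to maximize $\sum_{v,c}s_vb_{vc}\log\phi_{vc}$ subject to $\sum_{v,c}d_c^r\phi_{vc}\le1$ for all $r$. The rate $\phi_{vc}$ is divided equally among the $n_{vc}$ users, and is zero if there are none.*

This is $1$-SCS with equal intra-slice weights in the terminology of [1]. *Full sharing* is proportional fairness applied to all users, which is the case $V=1$. *Static slicing* gives slice $v$ a fraction $s_v$ of each resource, shared by proportional fairness. Each slice is then a copy of the full-sharing system running at speed $s_v$.

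Put $g_r=(\rho_cd_c^r)_c$. In each state choose Lagrange multipliers $p_r\ge0$ for Definition 1, and define the price vectors
$$\beta=\sum_{r\in\mathcal R}p_rg_r,\qquad \beta^\circ=\sum_{r\in\mathcal B}p_rg_r .$$
The optimality conditions give
$$\phi_{vc}=s_v\rho_cz_{vc},\qquad z_{vc}=b_{vc}/\beta_c,\qquad |\beta|\le\sum_rp_r=\sum_{v:X_v>0}s_v\le1, \tag{1}$$
where $z_{vc}=0$ if $n_{vc}=0$. Thus $n_{vc}$ decreases at rate $s_v\nu_cz_{vc}$. Let $\mathcal L$ be the generator of this Markov chain. Its total jump rate is bounded independently of $V$ and $\varepsilon$.

The positive constants $C$ and $\kappa$ may change from line to line. Unless stated otherwise, they depend only on $(d,\nu,\mu)$. Terms $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$ and may also depend on $V$, the shares and any fixed test function.

### B. Protection and stability

Following [2], [6], we use the inner product $\langle x,x'\rangle=\sum_cx_cx'_c/\nu_c$ and its norm $\|\cdot\|$. For a nonempty slice define
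$$\chi_v=\sum_cb_{vc}z_{vc}-1=\sum_{c:\beta_c>0}\frac{(b_{vc}-\beta_c)^2}{\beta_c}+1-|\beta|\ \ge0,$$
and put $\chi_v=0$ for an empty one. By (1), $1-|\beta|\ge\kappa\sum_{r\notin\mathcal B}p_r$. Together with Cauchy–Schwarz, this gives, for nonempty slices,
$$|b_v-\beta|+|b_v-\beta^\circ|\le C\sqrt{\chi_v}. \tag{2}$$

**Proposition 1.** *The chain is positive recurrent. In steady state every moment of $\varepsilon N$ is $O(1)$, and*
$$\mathbb E[X_v(\varepsilon+\chi_v)]=(1-\varepsilon)|\mathcal C|. \tag{3}$$

**Remark:** Identity (4) below does not involve the traffic of the other slices. It bounds the time-average population of slice $v$ whatever load they offer, which is a dynamic form of protection.

We do not invoke the stability theorem of [1], because it fails for general loads. This can be seen by perturbing the priority example of [2]. Take two resources and three one-class slices with unit demands. One slice uses both resources, with load $0.4$ and share $0.04$. The other two use one resource apiece, with load $0.5$ and share $0.48$. They dominate independent M/M/1 queues, so they are both empty at most a quarter of the time. The first slice thus receives a mean rate of at most $1/4+1/13<0.4$, although each resource has load $0.9$.

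*Proof.* Direct computation gives
$$\mathcal L\|n_v\|^2=s_v\Big[-2X_v(\varepsilon+\chi_v)+\sum_c(1-\varepsilon+z_{vc})\Big]. \tag{4}$$
Summing over $v$ and applying Foster's criterion gives positive recurrence. By concavity of the square root, $\|n_v\|$ has drift at most $-\kappa s_v\varepsilon$ above a level $O(1/\varepsilon)$. Its jumps are bounded, so the standard drift bound [6, Lemma 4.1] gives $\mathbb E\|n_v\|^k=O(\varepsilon^{-k})$. Flow balance gives $\mathbb Ez_{vc}=1-\varepsilon$, and taking expectations in (4) proves (3). ∎

All expectations below are stationary. We use $\mathbb E\mathcal Lf=0$ for functions $f$ of polynomial growth.

## III. Mean delay

**Theorem 1.** *Assume (A1)–(A3), and fix $V$ and the shares. Let $Z_r$, $r\in\mathcal B$, be independent exponential variables of mean one. As $\varepsilon\to0$,*
$$\varepsilon n\ \longrightarrow\ \sum_{r\in\mathcal B}Z_rg_r$$
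*in distribution and with all moments. The mean delay of class $c$, taken over all slices, is*
$$\frac{1+o(1)}{\varepsilon\mu_c}\sum_{r\in\mathcal B}d_c^r .$$

**Remark:** The limit does not depend on $V$. For $V=1$ it is the known product form [4]–[6]. Under static slicing, the mean delay is exactly $V$ times that of full sharing. With equal shares, symmetry gives the same delay formula for each slice separately.

### A. State space collapse

For $r\in\mathcal B$, let $W_r=\langle g_r,n\rangle=\sum_cd_c^rn^c/\mu_c$ be the workload and $U_r\ge0$ the unused capacity. Then
$$\mathcal LW_r=U_r-\varepsilon,\qquad \mathbb EU_r=\varepsilon,\qquad U_r>0\ \Rightarrow\ n^{c(r)}=0. \tag{5}$$
By (A2), $\kappa N\le|W|\le CN$. By (A3), the Gram matrix $A=(\langle g_r,g_{r'}\rangle)_{r,r'\in\mathcal B}$ is invertible. Define the *congestion level* $y$ and the projection $\hat n$ by
$$y=\varepsilon A^{-1}W,\qquad \hat n=\varepsilon^{-1}\sum_{r\in\mathcal B}y_rg_r .$$
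Thus $\hat n$ is the orthogonal projection of $n$ onto the span of the $g_r$, $r\in\mathcal B$. Let $\mathcal K$ be the cone generated by these vectors. Call a family of events *negligible* if its probability is $O(\varepsilon^k)$ for every $k$.

**Lemma 1.** *On a set $\Omega$ of states with negligible complement, there is a unit vector $\omega^*\in\mathcal K$ such that*
$$n_v=\|n_v\|\,\omega^*+O(\varepsilon^{-19/20})\quad\text{for every }v .$$

*Proof.* In this proof, constants may depend on the shares. We adapt the Lyapunov function of [3], summing the norms of the slices. Let
$$F=\max\{\langle\omega,n\rangle:\omega\in\mathcal K,\ \|\omega\|=1\},\qquad H_0=\sum_v\|n_v\|-F,$$
and let $\omega^*$ be a maximizer. Freezing $\omega^*$ and using (5) gives $\mathcal LF\ge-C\varepsilon$.

Choose a unit vector $\omega\in\mathcal K$ with $\beta^\circ=\|\beta^\circ\|\omega$. The function $\|x\|-\langle\omega,x\rangle$ is 2-Lipschitz and vanishes at $X_v\beta^\circ$. Hence (2) gives
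$$H_0\le C\sum_vX_v\sqrt{\chi_v}. \tag{6}$$

Put $K=\varepsilon^{-4/5}$, $R_v=(\|n_v\|^2+K^2)^{1/2}$ and $H=\sum_vR_v-F$. Then $H_0\le H\le H_0+VK$. By (4) and concavity,
$$\mathcal LH\le-\sum_vs_vX_v\chi_v/R_v+C\varepsilon^{4/5}.$$
The event $N>\varepsilon^{-11/10}$ is negligible by Proposition 1. Outside it, if $H\ge(V+1)K$, then (6) gives a slice with $X_v^2\chi_v\ge\kappa K^2$. For small $\varepsilon$ it follows that $\mathcal LH\le-\kappa\varepsilon^{3/5}$.

Let $H_1=(H-(V+1)K)_+$. Since $H$ has bounded jumps, for $k\ge1$ we have
$$\mathcal LH_1^{k+1}\le(k+1)H_1^k\,\mathcal LH+C_k(H_1^{k-1}+1).$$
Taking expectations gives $\varepsilon^{3/5}\mathbb EH_1^k\le C_k(\mathbb EH_1^{k-1}+1)$, so $\mathbb EH_1^k=O(\varepsilon^{-3k/5})$. The event $H_1>K$ is therefore negligible.

Outside the two negligible events,
$$\big\|n_v-\|n_v\|\omega^*\big\|^2=2\|n_v\|\big(\|n_v\|-\langle\omega^*,n_v\rangle\big)\le2\|n_v\|H_0=O(\varepsilon^{-19/10}).\qquad∎$$

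On $\Omega$, the vector $n$ is within $o(1/\varepsilon)$ of $\mathcal K$. Using (5) and (A3), we obtain, uniformly on $\Omega$,
$$\varepsilon(n-\hat n)=o(1),\qquad y_r\ge-o(1),\qquad U_r>0\ \Rightarrow\ y_r=o(1). \tag{7}$$

### B. The product form

*Proof of Theorem 1.* We pass to the limit in the stationary equation, as in [13]. Let $f\in C_c^\infty(\mathbb R^{\mathcal B})$, and put $d_c=(d_c^r)_{r\in\mathcal B}$ and $\bar z_c=\sum_vs_vz_{vc}$. Taylor's formula gives
$$\varepsilon^{-2}\mathcal Lf(y)=\sum_r\Big(\frac{U_r}{\varepsilon}-1\Big)(A^{-1}\nabla f)_r+\sum_c\frac{1+\bar z_c}{2}\,h_c(y)+O(\varepsilon),$$
where $h_c=\nu_c\mu_c^{-2}d_c^{\top}A^{-1}\nabla^2f\,A^{-1}d_c$. These functions sum to $\operatorname{tr}(A^{-1}\nabla^2f)$.

Since $h_c$ has compact support,
$$\mathcal L\big(n^ch_c(y)\big)=\nu_c(1-\bar z_c)h_c(y)+O(|U|+\varepsilon).$$
Hence $\mathbb E[(1-\bar z_c)h_c(y)]=O(\varepsilon)$.

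Along a subsequence, the law of $y$ converges weakly to a law $m$, and the probability measures $\varepsilon^{-1}\mathbb E[U_r;\,y\in\cdot\,]$ converge vaguely to finite measures $m_r$. By (7), $m$ is carried by the nonnegative orthant and $m_r$ by its face $y_r=0$. They satisfy
$$\int\Big[\operatorname{tr}(A^{-1}\nabla^2f)-\sum_r(A^{-1}\nabla f)_r\Big]dm+\sum_r\int(A^{-1}\nabla f)_r\,dm_r=0. \tag{8}$$
By approximation, (8) holds for all $f\in C_b^2$. Taking functions of $y_r$ with $f''(0)=1$, with $f'$ and the negative part of $f''$ uniformly small, shows that $m$ does not charge the boundary.

We use the following theorem [14], [15]. Consider a reflecting Brownian motion in an orthant with nonsingular covariance and a completely-$\mathcal S$ reflection matrix. Suppose a probability measure on the open orthant satisfies its basic adjoint relationship, with finite positive measures on the faces. Then that measure is the unique stationary distribution.

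Equation (8) is this relationship for drift $-A^{-1}\mathbf 1$, covariance $2A^{-1}$ and reflection matrix $A^{-1}$. The last matrix is positive definite, hence completely-$\mathcal S$. By the divergence theorem, the density $e^{-\sum_ry_r}$ and its restrictions to the faces also satisfy (8). Therefore
$$y\Rightarrow(Z_r)_{r\in\mathcal B}. \tag{9}$$
Now (7) and Proposition 1 give the convergence of $\varepsilon n$ and of its moments. Little's law gives the delay. ∎

## IV. Perceived throughput

In this section $s_v=1/V$. A user with work $S$ and sojourn time $T$ perceives throughput $\Theta=S/T$. For an arriving class-$c$ user, define
$$\theta_c^V=\mathbb E\,\Theta,\qquad \theta_c^V(\ell)=\mathbb E\big[\Theta;\ y\in[1/\ell,\ell]^{\mathcal B}\big],$$
where $y$ is the congestion level that the user finds. By (9), the limiting fraction of users counted in $\theta_c^V(\ell)$ is the same for every $V$, and it tends to one as $\ell\to\infty$.

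**Theorem 2.** *Assume (A1)–(A3) and equal shares. There are constants $\kappa,C>0$, depending only on $(d,\nu,\mu)$, such that the following hold for every class $c$ and every $\ell\ge2$.*

*(i) For every fixed $V$,*
$$\liminf_{\varepsilon\to0}\ \theta_c^V/\varepsilon\ \ge\ \liminf_{\varepsilon\to0}\ \theta_c^V(\ell)/\varepsilon\ \ge\ \kappa V .$$

*(ii) Under full sharing, $\limsup_{\varepsilon\to0}\theta_c^1(\ell)/\varepsilon$ is at most $C$ if $c$ uses two or more bottlenecks, and at most $C\log\ell$ otherwise.*

*(iii) If $|\mathcal B|\ge2$ and $c$ uses every resource, then $\theta_c^1\le C\varepsilon$.*

**Remark:** For a class as in (iii), such as the long route of a linear network, SCS beats full sharing by a factor at least of order $V$. It beats static slicing, whose throughput is $\theta_c^1/V$, by a factor at least of order $V^2$.

The reason is that a slice spends its share wherever its users happen to be. At fixed prices it behaves like a single critical queue, which is often short. A static slice is short only if it is short at all the bottlenecks at once. The prices do move, however, and the proof has to limit their effect.

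### A. A tagged user

**Lemma 2.** *Condition on the state found by an arriving user.*

*(a) If the user joins slice $v$, then $\mathbb E\Theta\ge\kappa/(V(1+X_v))$.*

*(b) Let $J(t)$ count the users in a fixed set of slice–class pairs that includes the tagged user's pair. Suppose the tagged user's rate is always at most $C/J(t)$, and $J=j$ just after the arrival. Then $\mathbb E(j\Theta)^2$ is bounded by a constant. This part holds for any shares.*

*Proof.* (a) By (1), the user's rate is at least $\rho_c/(VX_v(t))$. Put $j=1+X_v$. With probability at least $1/2$, at most $2|\nu|j$ users join the slice in the next $Vj$ time units. The rate is then at least $\kappa_1/(Vj)$ during that time, where $\kappa_1=\rho_c/(1+2|\nu|)$. On the independent event $S\le\kappa_1$, the user finishes within that time and $\Theta\ge\kappa_1/(Vj)$.

(b) The total departure rate is bounded. So, except with probability $e^{-\kappa j}$, we have $J\ge j/2$ for a time $\kappa j$. In that case $j\Theta\le C$ if $T\le\kappa j$, and $j\Theta\le S/\kappa$ otherwise. On the exceptional event, use $\Theta\le C$. ∎

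### B. The effect of price fluctuations

Fix a smooth nonzero function $\psi$ with $0\le\psi\le1$, supported in $(1/2,2)^{\mathcal B}$. Put
$$\delta=\varepsilon V,\qquad x_v=\delta\|n_v\| .$$
Let $\mathcal N$ be the set of states with $y\in[1/3,3]^{\mathcal B}$. On $\mathcal N$ we have $\kappa/\varepsilon\le N\le C/\varepsilon$, so $\sum_vx_v\le C_0V$ with $C_0$ independent of $V$.

Let $Q$ be any subsequential limit of the law of $x=(x_v)$ weighted by $\psi(y)/\mathbb E\psi(y)$. By (9), $\mathbb E\psi(y)$ has a positive limit independent of $V$.

Call a smooth function $G$ on $[0,\infty)^V$ *admissible* if, for some $h>0$ and every $v$, we have $\partial_vG=0$ wherever $x_v\le2h$.

**Proposition 2.** *There is a constant $C_1$, independent of $V$, with the following property. If $G$ is admissible and nondecreasing, and $\sum_v\partial_vG\le j$ for some $j\ge1$, then*
$$\mathbb E_Q[-\Delta G]\le C_1\big(j+\|\Gamma\|_{L^2(Q)}\big),\qquad \Gamma(x)=\sum_v\frac{\partial_vG(x)}{\sqrt{x_v}} . \tag{10}$$

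*Proof.* All our test functions contain the factor $\psi(y)$. For small $\varepsilon$ their drifts vanish outside $\mathcal N$, and inside $\mathcal N$ they are polynomially bounded in $1/\varepsilon$. We may therefore calculate on $\mathcal N\cap\Omega$. There $U=0$, by (7). Write $o_1$ for a term whose expected absolute value on this set tends to zero.

On $\mathcal N$, the vectors $\omega=\hat n/\|\hat n\|$ and $\gamma=\hat n/|\hat n|$ are smooth functions of $y$. Moreover $\gamma_c\ge\gamma_0>0$, with $\gamma_0$ independent of $V$. Define
$$a_v=\delta\langle\omega,n_v\rangle,\qquad M=\frac{|\beta-\gamma|}{\sqrt\delta},\qquad \zeta_v=\frac{|b_v-\gamma|}{\sqrt\delta},\qquad \mathcal A=\frac{V}{\delta^2}\,\mathcal L .$$
Under $\mathcal A$, the arrival and departure rates of $n_{vc}$ are $\delta^{-2}(1-\varepsilon)\nu_c$ and $\delta^{-2}\nu_cz_{vc}$, where $z_{vc}\le CV$. Since $U=0$,
$$|\mathcal A\psi|+|\mathcal A\omega|\le C/V. \tag{11}$$

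*Step 1: the size of the fluctuations.* Put $\Xi=\sum_vX_v\sqrt{\chi_v}$. By (2), both $N\beta$ and $N\beta^\circ$ are within $C\Xi$ of $n$. The latter lies in the subspace onto which we project, so $|n-\hat n|\le C\Xi$. Also $|\hat n-N\gamma|=\big||\hat n|-N\big|\le C\Xi$. Thus
$$|\beta-\gamma|^2\le C\,\Xi^2/N^2\le C\varepsilon\sum_vX_v\chi_v .$$
By (3), we get a bound independent of $V$:
$$\mathbb E[M^2;\mathcal N]\le C. \tag{12}$$

*Step 2: the motion of one slice.* Lemma 1 gives $n_v=\|n_v\|\omega+o(1/\varepsilon)$, and so $a_v=x_v+o(1)$ for all $v$.

For the rest of this step, fix $h>0$ and restrict to $x_v\ge h$. Then $b_v=\gamma+o(1)$. By (12), $\beta-\gamma\to0$ in probability. Since $z_{vc}$ is bounded, it follows that $z_{vc}=1+o_1$. By (2), (3) and (12), both $\chi_v/\delta$ and $\zeta_v^2$ have expectation $O(1)$.

A class-$c$ jump in slice $v$ changes $x_v$ by $\pm\delta\omega_c/\nu_c+o(\delta)$. At any jump, the new value $\omega'$ of $\omega$ satisfies $\omega'-\omega=O(\varepsilon)$ and $\langle\omega'-\omega,\omega\rangle=O(\varepsilon^2)$. Hence $\langle\omega'-\omega,n_v\rangle=o(1)$, and every jump of $x_v-a_v$ is $o(\delta)$.

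The product rule gives
$$\Big|\mathcal Aa_v-\delta^{-1}\sum_c\omega_c(1-z_{vc})\Big|\le C. \tag{13}$$
Indeed, the term containing $\mathcal A\omega$ is at most $Cx_v/V\le C$, by (11). Simultaneous jumps of $\omega$ and $n_v$ contribute at most $CV\delta^{-2}\cdot\delta\varepsilon=C$. The factor $1-\varepsilon$ contributes at most $C/V$.

Using $\gamma_c/\beta_c\ge2-\beta_c/\gamma_c$, we find
$$\sum_c\gamma_c(1-z_{vc})\le\sum_c\frac{b_{vc}\beta_c}{\gamma_c}-1=\sum_c\frac{(b_{vc}-\gamma_c)(\beta_c-\gamma_c)}{\gamma_c}+|\beta|-1 .$$
Since $|\beta|\le1$ and $\omega=\gamma/\|\gamma\|$, this yields
$$\mathcal Aa_v\le C\zeta_vM+C. \tag{14}$$

Next put $\omega^v=b_v/\|b_v\|$. Taylor's formula for the norm gives
$$\Big|\mathcal Ax_v-\delta^{-1}\sum_c\omega^v_c(1-z_{vc})\Big|\le C+C/x_v+o_1 .$$
The sum here equals $-\chi_v/\|b_v\|$, so $|\mathcal Ax_v|$ has expectation $O(1)$. To compare with (13), note that
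$$\sum_c(\omega^v_c-\omega_c)\Big(1-\frac{b_{vc}}{\gamma_c}\Big)=\frac{1-\sum_cb_{vc}^2/\gamma_c}{\|b_v\|}\le-\kappa\delta\zeta_v^2 .$$
If $|\beta-\gamma|\le\gamma_0/2$, replacing $b_{vc}/\gamma_c$ by $z_{vc}$ changes the left side by at most $C\delta\zeta_vM$. Otherwise the change is $o(1)$, which is eventually less than $\delta M^2$. Absorbing the product $\zeta_vM$ into the squares gives
$$\mathcal A(x_v-a_v)\le-\kappa\zeta_v^2+C\big(1+M^2+1/x_v\big)+o_1. \tag{15}$$

*Step 3: a weighted bound on $\zeta_v$.* Let $w\ge0$ be admissible and vanish for $x_v\le2h$. Apply stationarity to $\psi(y)w(x)(x_v-a_v)$.

The term $(x_v-a_v)\mathcal A(\psi w)$ is $o_1$. Its first factor is $o(1)$, and its second is bounded in $L^1$ by admissibility and Step 2. Simultaneous jumps of the two factors contribute $O(\delta^{-2})\,O(\delta)\,o(\delta)=o(1)$. Thus (15) gives
$$\mathbb E[\psi w\zeta_v^2]\le C\,\mathbb E\big[\psi w\,(1+M^2+1/x_v)\big]+o(1). \tag{16}$$
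The constant $C$ does not depend on $w$.

*Step 4: conclusion.* Normalize $G(0)=0$, so that $|G(a)|\le CjV$, and apply stationarity to $\psi(y)G(a)$. By (11), the term $G\,\mathcal A\psi$ is at most $Cj$. Simultaneous jumps contribute at most
$$CV\delta^{-2}\,\varepsilon\delta\sum_v\partial_vG+o(1)\le Cj+o(1).$$
By Step 2, the second-order part of $\mathcal AG(a)$ is
$$\sum_v\partial_v^2G\sum_c\frac{1+z_{vc}}2\,\frac{\omega_c^2}{\nu_c}+o(1)=\Delta G(x)+o_1 .$$
Put $w_v=\partial_vG(x)$. Apply (14), and then replace $\partial_vG(a)$ by $w_v$ at a cost of $o_1$. We obtain
$$\mathbb E[-\psi\,\Delta G(x)]\le Cj+C\sum_v\mathbb E[\psi w_v\zeta_vM]+o(1).$$

For $t>0$, use the inequality $\zeta_vM\le\lambda_vM^2+\zeta_v^2/\lambda_v$ with
$$\lambda_v=1+\frac{t}{(1+\Gamma)\sqrt{x_v}} .$$
The function $w_v/\lambda_v$ is an allowed weight in (16). Moreover,
$$\sum_vw_v\lambda_v\le j+t,\qquad \sum_v\frac{w_v}{\lambda_v}\le j,\qquad \sum_v\frac{w_v}{\lambda_vx_v}\le\frac{\Gamma(1+\Gamma)}{t}.$$
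Using (12) and (16) and passing to the limit gives
$$\mathbb E_Q[-\Delta G]\le C\big(j+t+t^{-1}\mathbb E_Q[\Gamma(1+\Gamma)]\big).$$
Take $t=1+\|\Gamma\|_{L^2(Q)}$. ∎

### C. Nearly empty slices

The next result uses nothing about the network except (10).

**Proposition 3.** *Let $Q$ be a probability measure on $\{x\in[0,\infty)^V:\sum_vx_v\le C_0V\}$ that satisfies the conclusion of Proposition 2. Then*
$$\mathbb E_Q\big[1/\min_vx_v\big]\ge\kappa V^2,$$
*where $\kappa>0$ depends only on $C_0$ and $C_1$.*

*Proof.* Order the coordinates as $x_{(1)}\le\dots\le x_{(V)}$, and put
$$u_i=\mathbb E_Q[1/x_{(i)}],\qquad \sigma_j=\sum_{i\le j}\sqrt{u_i}.$$
We may assume that $u_1<\infty$.

*Step 1: concave test functions.* Let $1\le j\le V$ be an integer. Suppose $G$ is concave on $(0,\infty)^V$ and, almost everywhere,
$$0\le\partial_vG\le1,\qquad \sum_v\partial_vG\le j,\qquad -\Delta G\ge g,$$
where $g\ge0$ is continuous. We claim that
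$$\mathbb E_Q\,g\le C_1(j+\sigma_j). \tag{17}$$

Let $G_\eta$ and $g_\eta$ be the averages of $G(x+\eta\xi)$ and $g(x+\eta\xi)$ against a smooth probability density supported in $(1,2)^V$. Then $G_\eta$ is smooth and concave and obeys the same gradient bounds. The singular part of the Hessian of a concave function is nonpositive, so $-\Delta G_\eta\ge g_\eta$.

Choose a smooth function $f$ with $f=0$ near zero, $f'=1$ on $[\eta,\infty)$ and $0\le f''(s)\le\eta/s$. This is possible because $\int ds/s$ diverges at zero. Applying $f$ coordinatewise, the function $G_\eta\circ f$ is admissible, and
$$-\Delta(G_\eta\circ f)\ge(g_\eta\circ f)\,\mathbf 1\{x_{(1)}\ge\eta\}-\eta\sum_v1/x_v .$$
For this function, $\Gamma\le\sum_{i\le j}x_{(i)}^{-1/2}$, so $\|\Gamma\|_{L^2(Q)}\le\sigma_j$. Apply (10) and let $\eta\to0$. Fatou's lemma gives (17).

*Step 2: comparing ranks.* For $1\le j\le V/2$, take
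$$G(x)=\frac12\max_{\tau>0}\Big[j\tau-\sum_v\frac{(\tau-x_v)_+^2}{\tau}\Big].$$
The bracket is jointly concave in $(\tau,x)$, so $G$ is concave. The maximizer is the unique solution of
$$\sum_v(1-x_v^2/\tau^2)_+=j .$$
Hence $\tau\le\sqrt2\,x_{(2j)}$, and the derivatives $\partial_vG=(1-x_v/\tau)_+$ obey the bounds of Step 1.

Let $I=\{v:x_v<\tau\}$ and $k=|I|$, so that $k\ge j+1$. Near almost every point,
$$G=\sum_{v\in I}x_v-\sqrt{k-j}\,\Big(\sum_{v\in I}x_v^2\Big)^{1/2},\qquad -\Delta G=\frac{k-1}{\tau}\ge\frac{j}{\sqrt2\,x_{(2j)}} .$$
Thus (17) gives $u_{2j}\le C(1+\sigma_j/j)$.

The $u_i$ are nonincreasing, so $u_i\le C(1+\sigma_j/i)$ whenever $2\le i\le j\le V$. Summing square roots gives
$$\sigma_j\le\sqrt{u_1}+Cj+C\sqrt{j\sigma_j},$$
and hence $\sigma_j\le2\sqrt{u_1}+Cj$. We can therefore improve (17) to
$$\mathbb E_Q\,g\le C_2\big(j+\sqrt{u_1}\big). \tag{18}$$

*Step 3: conclusion.* Put $t=8C_2$ and $j=\lfloor Ve^{-2C_0t}/2\rfloor$. If $j<2$, then $V$ is bounded by a constant, and $u_1\ge1/C_0$ suffices. Otherwise take the concave function
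$$G(x)=-\frac jt\log\Big(j+\sum_ve^{-tx_v}\Big).$$
With $q_v=e^{-tx_v}/(j+\sum_ue^{-tx_u})$, we have
$$\partial_vG=jq_v\le1,\qquad -\Delta G=jt\sum_vq_v(1-q_v).$$
On the support of $Q$, at least half the coordinates are at most $2C_0$, so $\sum_vq_v\ge1/2$. Also $q_v\le1/2$. Thus $-\Delta G\ge jt/4=2C_2j$ there. By (18), $\sqrt{u_1}\ge j\ge\kappa V$. ∎

### D. The gain over full sharing

*Proof of Theorem 2.* (i) An arriving user sees the stationary state and joins a uniformly chosen slice. Keeping only the smallest slice in Lemma 2(a) gives
$$\frac{\theta_c^V(\ell)}{\varepsilon}\ge\frac{\kappa}{V}\,\mathbb E\Big[\frac{\psi(y)}{\delta+\min_vx_v}\Big].$$
Take a subsequence that attains the lower limit, and a further subsequence that defines $Q$. By Fatou's lemma for weak convergence, the lower limit is at least $\kappa V^{-1}\mathbb E_Q[1/\min_vx_v]$. Propositions 2 and 3 show that this is at least $\kappa V$.

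(ii) Apply Lemma 2(b) with $J=n^c$. By (7) and (9), the upper limit is at most
$$C\,\mathbb E\Big[\Big(\sum_{r\in\mathcal B}d_c^rZ_r\Big)^{-1};\ Z\in[1/\ell,\ell]^{\mathcal B}\Big].$$
This is bounded uniformly in $\ell$ if at least two coefficients are positive. If just one is positive, it is at most $C\log\ell$.

(iii) Here $\sum_rp_r=1$ in every nonempty state, so $\beta_c\ge\kappa$. Lemma 2(b) then applies with $J=N$, and it remains to bound $\mathbb E[1/(1+N)]$.

The Euclidean norm $|W|_2$ is convex and nondecreasing on the orthant. By (5), the linear part of its drift is at least $-C\varepsilon$, and every transition adds a nonnegative remainder. Since $|\mathcal B|\ge2$, some $r$ has $W_r^2\le|W|_2^2/2$. An arrival of class $c(r)$ then has a remainder of at least $\kappa/(1+|W|_2)$. Hence
$$\mathcal L|W|_2\ge\frac{\kappa}{1+N}-C\varepsilon,$$
which also holds in the empty state. Taking expectations completes the proof. ∎

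## V. Single-resource case

Consider one resource, one class with $d=\nu=\mu=1$, and two slices. Full sharing is now ordinary processor sharing. With $s_1=s_2$, this is the symmetric comparison simulated in [1]. Put $\Lambda=\log(1/\varepsilon)$.

**Theorem 3.** *In this setting, with arrival rates $(1-\varepsilon)s_v$, the mean perceived throughput of each slice satisfies, as $\varepsilon\to0$,*
$$\mathbb E\Theta\sim\frac{\sqrt{s_1s_2}}{\pi}\,\varepsilon\Lambda^2\ \text{ under SCS},\qquad \mathbb E\Theta\sim\varepsilon\Lambda\ \text{ under full sharing}.$$
*The probability that only slice 1 is busy is asymptotic to $\frac2\pi\sqrt{s_1/s_2}\,\varepsilon\Lambda$ under SCS, and is $O(\varepsilon)$ under full sharing.*

**Remark:** No users are set aside here. The overall mean delay is exactly $1/\varepsilon$ under both schemes. The last assertion is the heavy-traffic form of the separation of busy periods conjectured in [1], and identity (20) converts it into the throughput gain.

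*Proof.* Under both schemes, $\mathbb P(N=k)=\varepsilon(1-\varepsilon)^k$. Put $\Lambda_i=\max\{0,\log(1/(\varepsilon i))\}$. The error terms below are uniform in $i$.

*Step 1: busy periods.* Let $D=(s_2X_1-s_1X_2)/\sqrt{s_1s_2}$. In the coordinates $(N,D)$, the operator $s_1\partial_1^2+s_2\partial_2^2$ is the Laplacian. Define
$$\varphi=\arctan\frac DN+\arctan\sqrt{\frac{s_1}{s_2}},\qquad f_0=N\log\frac{\sqrt{N^2+D^2}}{N}-D\varphi .$$
Then $\varphi=0$ on $X_1=0$ and $\varphi=\pi/2$ on $X_2=0$. The function $f_0$ is homogeneous of degree one, with $\partial_Df_0=-\varphi$ and $\Delta f_0=-1/N$.

Let $\vartheta$ be smooth and nondecreasing, equal to zero below 1 and to one above 2. For real $i\ge2$, put
$$f=\vartheta(N/i)f_0,\qquad e_v(i)=\mathbb E\big[\vartheta((N-1)/i);\,X_v=0\big].$$
If departures occurred at rates $s_v$ in all states, the drift of $f$ would be
$$-\frac{\vartheta(N/i)}{N}+O\big(\varepsilon+(1+N)^{-2}+i^{-1}\mathbf 1\{N\le2i\}\big).$$
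This has expectation $-\varepsilon\Lambda_i+O(\varepsilon)$.

On $X_2=0<X_1$, the departure rate $s_2$ is transferred to slice 1. This leaves the resulting value of $N$ unchanged and lowers that of $D$ by $1/\sqrt{s_1s_2}$. The correction to the drift is
$$\vartheta((N-1)/i)\Big[\frac\pi2\sqrt{s_2/s_1}+O(1/N)\Big].$$
On $X_1=0<X_2$, the correction is $\vartheta((N-1)/i)\,O(1/N)$. Stationarity gives
$$\frac\pi2\sqrt{s_2/s_1}\;e_2(i)=\varepsilon\Lambda_i+O\Big(\varepsilon+\frac{e_1(i)+e_2(i)}{i}\Big).$$

Adding the same equation with the slices exchanged shows that $e_1(i)+e_2(i)=O(\varepsilon\Lambda)$ for $i$ above a constant. For integer $i$, we have $e_2(i)\le\mathbb P(X_2=0,X_1>i)\le e_2(i/2)$. Therefore
$$\mathbb P(X_2=0,\,X_1>i)=\frac2\pi\sqrt{s_1/s_2}\;\varepsilon\Lambda_i+O(\varepsilon+\varepsilon\Lambda/i). \tag{19}$$
Since $\mathbb P(N\le i)\le(i+1)\varepsilon$, this extends to all $i\ge1$. Taking $i$ fixed and large also gives the stated asymptotics of $\mathbb P(X_2=0<X_1)$.

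Under full sharing, the slice labels are independent given $N$. That probability is then $\sum_{k\ge1}\varepsilon(1-\varepsilon)^ks_1^k=O(\varepsilon)$.

*Step 2: the size of slice 1.* Balance the transitions between $X_1=k$ and $X_1=k+1$, and sum over $k\ge i$. This gives
$$\mathbb P(X_1=i)=\frac{s_2}{s_1}\,\mathbb P(X_2=0,\,X_1>i)+\varepsilon\,\mathbb P(X_1\ge i). \tag{20}$$

*Step 3: a tagged user.* Suppose a user joining slice 1 finds $X_1=i$. Let $i\to\infty$ and $\varepsilon\to0$. While the user is present, slice 2 is an M/M/1 queue with service rate $s_2$. For fixed $t$, its mean idle time up to time $ti$ is $O(\varepsilon i+\sqrt i)$, whatever its initial state.

Up to the earlier of $ti$ and the user's departure, slice 1 therefore receives service $s_1u+o(i)$ by time $u$, and $X_1(u)=i+o(i)$. Both estimates hold uniformly in $u$, in probability. The user's attained service is thus $s_1u/i+o(1)$, so $i\Theta\to s_1$ in probability. Lemma 2(b), with $J=X_1$, gives convergence of the conditional mean, uniformly in $X_2$.

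The states with $i>1/\varepsilon$ contribute $O(\varepsilon)$ to $\mathbb E\Theta$, and each fixed $i$ contributes $O(\varepsilon\Lambda)$. By (19) and (20),
$$\mathbb E\Theta\sim\frac{2\sqrt{s_1s_2}}{\pi}\,\varepsilon\sum_{1\le i\le1/\varepsilon}\frac{\Lambda_i}{i}\sim\frac{\sqrt{s_1s_2}}{\pi}\,\varepsilon\Lambda^2 .$$
The same holds for slice 2. Under full sharing, the same argument gives $i\,\mathbb E[\Theta\mid N=i]\to1$. Hence $\mathbb E\Theta\sim\sum_{i\ge1}\varepsilon(1-\varepsilon)^i/i\sim\varepsilon\Lambda$. ∎

## VI. Conclusions and future work

Under (A1)–(A3), the question raised in [1] has a precise heavy-traffic answer. Protection leaves the mean delay of full sharing unchanged to first order, and it can raise mean perceived throughput by an arbitrarily large factor. The gain we establish comes from users who find their slice unusually small. It concerns the mean, and does not say that a typical user is served $V$ times faster.

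Two directions remain open:

1. We let $\varepsilon\to0$ with $V$ fixed, and we prove no upper bound matching Theorem 2. Theorem 3 suggests that at a given load the gain saturates at order $\log(1/\varepsilon)$. The best number of slices at a given load is unknown.
2. Our proofs do not cover slices with different traffic mixes, bottlenecks without local traffic, general job sizes, or the max-min version of SCS. The example in Section II shows that some restriction relating loads to shares is necessary.
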